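# When Is There a Best Name-Blind Learning Algorithm? An Asymptotic Answer for Uniformly Sampled Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The no-free-lunch theorems leave open whether one learning algorithm can be best, target by target, among all "reasonable" algorithms. This paper answers that question asymptotically for predicting an n × n matrix over a fixed alphabet of r labels from m uniformly sampled entries. "Reasonable" means only that the algorithm ignores the names of rows and columns. Nothing is assumed about the matrix, and computation is unrestricted. Write m = c·n log_r n, with c fixed and n → ∞. If c < 1/2, a single algorithm using (1 + o(1))m examples comes within o(1) of every such algorithm on every target, for any bounded loss. If c > 1/2, then for zero-one loss every algorithm using (1 + o(1))m examples trails some such algorithm, on some target, by the whole gap between chance and perfection. Extra data repairs this only in part. Given n^(β+o(1)) examples, with 1 ≤ β < 2 and the number of examples growing faster than n log n, the smallest worst-case shortfall in zero-one loss tends to (1 − 1/r)φ, where φ is 1 − (β − c)/min(c, 1) clipped to [0, 1]. For arrays with k ≥ 2 axes of length n, the threshold for the existence of an asymptotically best algorithm is c = 1/k.

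*"What's in a name?"* - Romeo and Juliet, Act II, Scene 2.

## INTRODUCTION

A familiar moral of the no-free-lunch (nfl) theorems is that there is no best learning algorithm, so that one must choose an algorithm to suit one's beliefs about the target. However the nfl theorems concern averages over targets. They permit one algorithm to beat another by a wide margin on some targets while never losing to it by more than a sliver.

[Wolpert 1995] drew attention to this possibility, calling it minimax superiority. That paper doubted that any algorithm could be superior to all others, since every target has an algorithm with that target built in. It then speculated that a universally superior algorithm might exist among the "reasonable" algorithms. It also suggested that if one did exist among the algorithms in use, this might only reflect how similar those algorithms are.

This paper takes up that speculation for relational data, such as users and products, or drugs and proteins. A competitor is required only to ignore the arbitrary names given to the entities. It may have any other knowledge built in, including the entire target up to renaming. Can one algorithm keep up with all such competitors, on all targets at once?

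Throughout, inputs are sampled uniformly and the label set is finite and fixed. Under those conditions the answer depends sharply on the amount of data.

Section 1 explains the class of competitors, and section 2 presents the formalism.

Section 3 gives the positive result, for arrays of any shape with at least two axes. Suppose that the m training examples share, on average, at most (1 − η) log_r m names with a test input. Then one algorithm, with a vanishing fraction of extra examples, has vanishing regret against all competitors on all targets.

Section 4 shows that this condition is sharp for zero-one loss when the axes have equal length. For square matrices the regret jumps at the threshold from zero to that of random guessing.

Section 5 finds the exact limiting regret, for square matrices and zero-one loss, when the single algorithm has far more data than its competitors. Section 6 lists open problems.

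No claim is made that the algorithms constructed here are practical, since they use exhaustive search. The subject is what can be guaranteed without assumptions about the target.

The closest earlier results concern data with a single axis. Compound decision theory competes with rules that know the parameters up to permutation [Robbins 1951, Hannan and Robbins 1955]. A discrete distribution can be learned almost as well as if it were known up to relabeling [Orlitsky and Suresh 2015, Valiant and Valiant 2016]. Those guarantees have no upper threshold in the sample size.

For matrices and networks, known results include rates under structural assumptions [Chatterjee 2015, Gao et al. 2015], oracle inequalities relative to block approximations [Klopp et al. 2017], and adaptation to unknown block-model parameters [Abbe and Sandon 2015]. I know of none that matches the best permutation-equivariant algorithm on every matrix, or determines when that is possible. Equivariance has also been used for lower bounds [Ng 2004, Abbe and Boix-Adserà 2022]. Other relative guarantees compare against a given model class [Sterkenburg and Grünwald 2021], against predictors with short descriptions [Ebtekar et al. 2026], or against certifiable semi-supervised guarantees [Dughmi and Pour 2026]. Borrowed techniques are credited where they are used.

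## 1. NAME-BLIND LEARNING ALGORITHMS

Call an algorithm *name-blind* (or permutation-equivariant) if renumbering the rows and columns in its training set merely renumbers its guesses. There are three reasons to take these as the "reasonable" algorithms.

i) The class is broad. With ties broken symmetrically, it contains spectral methods, nuclear norm minimization, nearest-neighbor collaborative filtering, matrix factorization from an iid initialization, and Bayesian methods with exchangeable priors.

ii) The class expresses no preference for simple targets. It assumes nothing about rank, smoothness or description length.

iii) It removes the advantage of having the answer built in, but only partly. A name-blind algorithm may contain a copy of the target. To use that copy, it must work out from the data which row is which and which column is which. The results below are governed by how much of this it can do.

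## 2. THE FORMALISM

1) The input space is X = [n_1] × ... × [n_k], with k ≥ 2. The elements of [n_l] are the *names* on axis l. The label set Y has r ≥ 2 elements. Both k and r are fixed. Logarithms without a subscript are natural.

2) A target f assigns a distribution over Y to each input. A training set d is an ordered list of m iid examples, each consisting of a uniform input x and a label drawn from f(x).

3) A hypothesis h also assigns a distribution over Y to each input. Its cost C is its expected loss on a fresh example, for a loss function with values in [0, 1]. A learning algorithm maps training sets to hypotheses. This covers randomized algorithms, since cost is linear in h.

4) The off-training-set (OTS) cost differs from C by at most m/|X|. This difference is negligible in every asymptotic statement below, so those statements hold for OTS error too.

5) A *renaming* g permutes the names on each axis. An algorithm d ↦ h_d is name-blind if h_{gd}(gx) = h_d(x) for all g, d and x.

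6) C\*(f, m) is the minimum of E(C | f, m, A) over name-blind A. The minimizer may depend on f. Since examples can be ignored, C\* is non-increasing in m.

A name-blind algorithm has the same expected cost on all renamings of f. The Bayes algorithm for the uniform prior on those renamings is name-blind when ties are broken uniformly. So C\*(f, m) is the Bayes cost for that prior.

7) The *regret* of learning from m′ examples, against name-blind competitors with m examples, is

R(m, m′) = inf_B sup_f [ E(C | f, m′, B) − C\*(f, m) ].

The infimum is over all algorithms. Averaging B over renamings makes it name-blind without increasing the supremum. For zero-one loss, constant targets and random guessing show that 0 ≤ R ≤ 1 − 1/r.

8) Three standard facts will be used.

(2.1) If a finite set H of hypotheses is fixed before t examples are drawn, the expected maximum over H of cost minus empirical loss is at most √(log |H| / (2t)). This follows from Hoeffding's lemma.

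(2.2) From a finite population of distributions on S points, sample N uniformly, with or without replacement. The expected total variation distance between the sample average and the population average p is at most ½√(S/N). Indeed coordinate y has variance at most p(y)/N, and Cauchy-Schwarz does the rest.

(2.3) Suppose all n_l = n and m/n → ∞. With probability 1 − o(1) the following holds for all choices of s_l·n names on each axis l at once: the number of examples involving a chosen name is [1 − Π(1 − s_l) + o(1)]m. This is Hoeffding's inequality with a union bound over the 2^(kn) choices.

## 3. THE EXISTENCE OF A BEST ALGORITHM

### i) Every target looks like a small block model

Let P_f be the law of a training set of size m drawn from a uniformly renamed copy of f.

A *block model* is specified by a table M that assigns a distribution over Y to each cell of [N_1] × ... × [N_k]. Each name on axis l receives an independent uniform block in [N_l], and labels are drawn from the corresponding cell. Let P_M be the resulting law of the training set.

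For two laws on training sets of size m, define

dist(P, P′) = (1/m) sup_Λ | E_P Λ − E_{P′} Λ |,

where Λ ranges over functions that change by at most 1 when one label is changed. (This is the dual form of a Hamming transportation distance.) It obeys the triangle inequality.

**Theorem 1** Fix integers 1 ≤ N_l ≤ n_l and numbers D_l ≥ 0. For every target f there is a table M of shape N_1 × ... × N_k with

dist(P_f, P_M) ≤ Σ_l [ P(1 + Bin(m, 1/n_l) > D_l) + 2√(r^(D_l) / N_l) ].

Intuitively, a name that occurs D times can display only r^D label patterns. So a random sample of somewhat more than r^D names can stand in for all of them. This is the soft-covering idea of [Wyner 1975, Han and Verdú 1993], applied one name at a time as in Lindeberg's replacement method.

**Proof.** On each axis draw a list of N_l independent uniform names, and let M be f evaluated on those lists. Under both laws, each name is given a "true name", and labels are drawn from f at the true names. Under P_f the true names on an axis form a uniform permutation. Under P_M they are independent draws from the list. We convert one axis at a time.

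Consider an axis with n names and a list of length N. At stage i, names 1, ..., i take their true names from a uniform permutation, and the rest take theirs from the list. Stages i and i − 1 differ only in how name i is treated.

Condition on the lists, the training inputs, all other true names, and the labels of examples not involving i. Let D be the number of examples involving i, and let p_u be the joint law of their labels when i has true name u. At stage i their law is the average of p_u over the n − i + 1 names not assigned to 1, ..., i − 1. At stage i − 1 it is the average of p_u over the list. So the conditional expectation of Λ changes by at most D times the total variation distance between those averages. This bound does not involve Λ.

The p_u depend only on the inputs and the true names on the other axes. Given just those, both averages are over uniform samples of names. By (2.2) their expected distance is at most

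½ r^(D/2) [ N^(−1/2) + (n − i + 1)^(−1/2) ].

Use this bound when D ≤ D_l, and the bound 1 otherwise. We have E(D) = m/n and

E(D·1{D > D_l}) = (m/n) P(1 + Bin(m − 1, 1/n) > D_l).

Also Σ_i (n − i + 1)^(−1/2) ≤ 2√n ≤ 2n/√N. Summing over names and axes shows that the average of dist(P_f, P_M) over the lists obeys the stated bound. Some choice of lists therefore does. QED.

### ii) One algorithm that keeps up with all the others

Closeness of P_f to P_{f′} does not mean that an algorithm tuned to f′ works on f, since that algorithm could be ruined by one changed label. The remedy is to let a validation set choose a few label corrections along with the algorithm.

**Theorem 2** Fix k ≥ 2, r and 0 < η < 1. There are γ > 0 and m_0 such that the following holds for every loss function with values in [0, 1]. If m ≥ m_0 and

(3.1)  Σ_l m/n_l ≤ (1 − η) log_r m,

then there is a name-blind algorithm B such that, for every target f,

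E(C | f, m + ⌈m^(1−γ)⌉, B) ≤ C\*(f, m) + m^(−γ).

The left side of (3.1) is the expected number of names that the training examples share with a test input. For square matrices and m = (c + o(1)) n log_r n, the theorem applies whenever c < 1/2.

**Proof.** Put t = ⌈m^(1−γ)⌉ and m′ = m + t, with γ chosen below. Apply theorem (1) at sample size m′ with

D_l = m/n_l + (η/(4k)) log_r m,  N_l = ⌈ r^(D_l) m^(η/(4k)) ⌉.

By (3.1), Π N_l ≤ 2^k m^(1−η/2) and n_l ≥ m / log_r m. So N_l ≤ n_l for large m. The binomial in theorem (1) has mean m/n_l + o(1) ≤ log_r m. By Bernstein's inequality its tail term is at most a negative power of m, with an exponent depending only on η, k and r. The same is true of the square-root term.

Round the distributions in M so that their probabilities are multiples of 1/m. This changes dist by at most r/m. Assign each target to its rounded table. We obtain a partition of all targets into J classes such that

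(3.2)  log J = O(m^(1−η/2) log m), and dist(P_f, P_{f′}) ≤ m^(−κ) within each class.

Here 0 < κ ≤ η/2 depends only on η, k and r. Set γ = κ/6 and λ = m^(3γ).

From class j choose a target f_j whose C\*(f_j, m) is within 1/m of the infimum over the class. Let A_j be a name-blind algorithm attaining C\*(f_j, m).

The algorithm B reserves its last t examples for validation. For each j and each y′ in Y^m, it runs A_j on the first m inputs with the labels y′. It scores the resulting hypothesis by

λ·(number of places where y′ differs from the observed labels) + (total validation loss).

It returns a hypothesis of least score, breaking ties by a fixed ordering of the pairs (j, y′). Let Λ be the least score.

Renaming leaves all scores unchanged. So B is name-blind, and the expectation of Λ under f equals its expectation under P_f. Changing one label changes every score, and hence Λ, by at most λ.

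Under f_j, the choice of A_j with the observed labels shows that E(Λ) ≤ t·C\*(f_j, m). By (3.2), for every f in class j,

E(Λ | f)/t ≤ C\*(f, m) + 1/m + λ m′ m^(−κ)/t = C\*(f, m) + O(m^(−2γ)).

Since Λ ≤ t always, the chosen y′ has at most t/λ corrections. So the returned hypothesis lies in a set of size at most J(rm + 1)^(t/λ) that is determined by the first m examples. Its average validation loss is at most Λ/t. By (2.1), its expected cost exceeds E(Λ | f)/t by at most

√( log J/(2t) + log(rm + 1)/(2λ) ) = O( m^(−3γ/2) √(log m) ).

The total excess is o(m^(−γ)), uniformly in f. QED.

### iii) Implications for minimax superiority

The extra examples can be dropped if the sample size is averaged over.

**Corollary 1** Suppose (3.1) holds at m = m_1, with η fixed and m_1 → ∞. There is a name-blind B such that

sup_f (1/m_1) Σ_{m=1}^{m_1} [ E(C | f, m, B) − C\*(f, m) ] → 0.

**Proof.** Condition (3.1) holds for all 3 ≤ m ≤ m_1, since m/log m is increasing there. Let t = ⌈m_1^(1−γ)⌉. Given m > 2t examples, run the algorithm of theorem (2) for size m − t. Otherwise guess at random. The differences C\*(f, m − t) − C\*(f, m) telescope to a total of at most t. So the average is at most 3t/m_1 + t^(−γ). QED.

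Thus, with the sample size drawn uniformly from this range, no name-blind algorithm beats B by more than o(1) on any target. Any such algorithm either agrees with B in expected cost to within o(1) on all targets, or is minimax inferior to B.

This is consistent with the nfl theorems. B's large wins occur on a small fraction of targets, and are paid for by tiny losses elsewhere.

## 4. THE NON-EXISTENCE OF A BEST ALGORITHM

From now on the loss is zero-one, all axes have length n, and

m = (c + o(1)) n log_r n, with c > 0 fixed and n → ∞.

### i) Targets that are learnable only if one already has a copy

Choose parameters 0 < σ_l ≤ 1 and 0 < a_l < 1, and construct a random noise-free target as follows.

On axis l, call the first ⌊σ_l n⌋ names *special* and the rest *ordinary*. Give each special name an independent uniform type from a set of ⌈n^(a_l)⌉ types. Give each ordinary name an independent uniform type from a further set of ⌈log³ n⌉ types. Let Θ assign an independent uniform label to every k-tuple of types. The label of an input is the value of Θ at its types.

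**Lemma 1** Suppose that for every non-empty set S of axes,

(4.1)  Σ_{l∈S} a_l σ_l < c [ 1 − Π_{l∈S} (1 − σ_l) ].

Then the average of C\*(f, m) over this random target tends to 0.

The proof is in appendix A. Condition (4.1) says that the examples involving the special names contain enough labels to identify their types.

Now take any algorithm B chosen before the target, and give it m′ examples. Consider a test input all of whose names are special. A given training input has the same tuple of types with probability at most Π(1/n + n^(−a_l)) ≤ 2^k n^(−Σa_l). If no training input does, the test label is uniform and independent of the training set, exactly as in the nfl theorems. Therefore:

(4.2) If m′ = o(n^(Σa_l)), then B errs on such inputs with probability 1 − 1/r − o(1).

If c > 1/k, take all a_l equal to a number a with 1/k < a < min(c, 1). Take all σ_l equal to a σ small enough that (4.1) holds. Averaged over targets, B has cost at least σ^k(1 − 1/r) − o(1) whenever m′ = o(n^(ka)), while C\* tends to 0. We have established the following.

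**Theorem 3** For zero-one loss, k ≥ 2 axes of length n, and c > 1/k, there is an ε > 0 such that R(m, m′) ≥ ε for all large n and all m′ ≤ n^(1+ε).

Theorem (2) applies when c < 1/k. So the threshold is exactly (1/k) n log_r n.

### ii) For matrices the failure is total

In theorem (3) the learner fails only on the special inputs. However a competitor that can read those inputs may use them to unlock all the others.

**Theorem 4** For zero-one loss and n × n matrices, let c > 1/2, and let c′ > 0 satisfy 4c′(1 − c) < 1. If m′ ≤ c′ n log_r n, then R(m, m′) → 1 − 1/r.

Since 4c(1 − c) < 1, this includes m′ = (1 + o(1))m.

**Proof.** R is non-decreasing in m, so we may assume c < 1. Choose 0 < σ < 2c − 1 close enough to 2c − 1 that c′(1 − σ) < 1/2. Then choose a > 1/2 with a(1 + σ) < c.

Use the random target above with σ_1 = σ, σ_2 = 1 and a_1 = a_2 = a. Condition (4.1) holds, so the average of C\* tends to 0. By (4.2), B is asymptotically at chance in the special rows.

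It remains to treat a test input (i, j) in an ordinary row. With probability 1 − o(1), column j contains at most ½ log_r n examples in ordinary rows, and none of them has the same row type as i. (The expected numbers of such examples are at most (c′(1 − σ) + o(1)) log_r n and O(1/log² n) respectively.) This event depends only on the inputs and the row types.

We make two changes to the experiment. First, label the examples in the special rows of column j by a fresh uniform function of the row type. Given the inputs and all types, this leaves the joint law of the labels unchanged, unless one of those examples shares its pair of types with an example in another column. The expected number of such coincidences is O((m′/n)·m′·n^(−2a)) = o(1).

After this change, the type v of column j affects the training and test labels only through the vector (Θ(u, v)). Here u ranges over the ordinary row types seen in that column, together with the type of i. There are at most 1 + ½ log_r n of these.

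Given everything except v, this vector is drawn from the empirical distribution of ⌈n^a⌉ independent uniform vectors. By (2.2), the expected distance of that distribution from uniform is O(n^((1/2 − a)/2)) = o(1). The second change is to replace the vector by an independent uniform one.

The test label is now uniform and independent of the training set. The two changes cost o(1) in total variation. So B's cost, averaged over targets, is 1 − 1/r − o(1). QED.

## 5. THE EXACT VALUE OF EXTRA DATA

### i) The regret curve

For c > 0 and 0 < β < 2, define

φ(c, β) = 1 − (β − c)/min(c, 1), clipped to [0, 1].

**Theorem 5** Take zero-one loss and n × n matrices. Fix c > 0 and 1 ≤ β < 2. If m = (c + o(1)) n log_r n, m′ = n^(β+o(1)) and m′/(n log n) → ∞, then

R(m, m′) → (1 − 1/r) φ(c, β).

In particular, for β = 1 the limit is 0 up to c = 1/2, equals (1 − 1/r)(2 − 1/c) between 1/2 and 1, and is 1 − 1/r thereafter.

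**Example:** Take binary labels, and give the competitors (2/3) n log₂ n entries. With 0.74 n log₂ n entries the limiting regret is 1/2, by theorem (4). With n log² n entries it is 1/4. With n^β entries it first vanishes at β = 4/3.

**Proof of the lower bound.** Let 0 < σ < φ(c, β). Choose a slightly below min(c, 1), and b slightly above β − a. By the definition of φ we can arrange that aσ + b < c. We can also arrange that 0 < b < 1: this follows from b < c if c ≤ 1, and from β < 2 otherwise.

The parameters (σ_1, a_1) = (σ, a) and (σ_2, a_2) = (1, b) satisfy (4.1), and a + b > β. Lemma (1) and (4.2) give liminf R ≥ σ(1 − 1/r). Let σ increase to φ. QED.

### ii) Why no target is worse

Say that the competitor has narrowed the identity of row i by a factor n^(a_i), and that of column j by a factor n^(b_j). Roughly, its guess at (i, j) can then be imitated using a table with n^(a_i + b_j) cells. Such a table can be learned from n^β examples unless a_i + b_j ≥ β.

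The competitor cannot make all these exponents large, because what it learns about a set of rows and columns is limited by the examples lying in them. This leads to the following extremal problem. (A related problem on degrees in bipartite graphs appears in [Cichomski and Petrov 2023].)

**Lemma 2** Let c > 0, 0 < β < 2, ε > 0, and a_i, b_j ∈ [0, 1]. Suppose that for all sets I of sn rows and J of tn columns with s, t ≥ ε,

(5.1)  (1/n) [ Σ_{i∈I} a_i + Σ_{j∈J} b_j ] ≤ c(s + t − st).

Then the fraction α of entries with a_i + b_j ≥ β is at most max(ε, φ(c, β)).

**Proof.** We may assume α > ε and c < β. View those entries as the edges of a bipartite graph. Let a maximum matching have μn edges. Let there be sn non-isolated rows and tn non-isolated columns, with s ≤ t by symmetry.

By König's theorem the edges are covered by μn vertices, each of degree at most tn. Thus α ≤ μt. In particular ε < α ≤ μ ≤ s ≤ t.

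If c ≤ 1, apply (5.1) to the matched rows and columns. This gives βμ ≤ c(2μ − μ²). So α ≤ μ ≤ 2 − β/c, as required.

If 1 < c < β, put κ = 1 + c − β = φ(c, β). Every non-isolated vertex has weight at least β − 1. Applying (5.1) to all non-isolated vertices gives

βμ + (β − 1)(s + t − 2μ) ≤ c(s + t − st),

which rearranges to

(2 − β)μ + s(ct − κ) ≤ κt.

Suppose α > κ. Then s ≥ μ > κ/t and ct > κ. Substituting, and using 2 − β − κ = 1 − c, gives 1 − c + ct < t². Equivalently (1 − t)(c − 1 − t) > 0. Hence t < c − 1 < κ, which contradicts t ≥ α > κ. QED.

Appendix B makes the rough argument precise, and so completes the proof of theorem (5).

## 6. CONCLUSIONS AND FUTURE WORK

For uniformly sampled arrays over a fixed finite alphabet, an asymptotically best name-blind algorithm exists as long as (3.1) holds. This requires no assumption about the target, and it does not come from any narrowness in the competitors, which may know the whole target up to renaming.

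With equal axes and zero-one loss, that algorithm ceases to exist once m exceeds (1/k) n log_r n by a constant factor. So in this setting, additional data can make prior knowledge more valuable, because data is what allows a name-blind algorithm to use such knowledge.

Several questions remain.

1) Find the regret for matrices when 1/2 < c < 1 and m′ = c′ n log_r n, with a fixed c′ ≥ 1/(4(1 − c)). This range lies between theorems (4) and (5).

2) Find the regret curve for rectangular matrices and for three or more axes.

3) Determine whether the extra examples in theorem (2) can be removed at every individual sample size.

4) Treat non-uniform sampling, where the pattern of observed inputs can itself help to identify names.

5) Determine whether there is a best polynomial-time name-blind algorithm.

## APPENDIX A. PROOF OF LEMMA (1)

The argument is a first-moment calculation of the kind used in random coding.

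Consider the algorithm that contains Θ and works as follows. It lists all assignments of types to names that have exactly ⌊σ_l n⌋ special names on axis l and reproduce the training labels. It picks one uniformly and guesses accordingly. (If there is none, it guesses at random.) This algorithm is name-blind, and the true assignment is always on its list.

Suppose an assignment gives the wrong type to s_l·n names on axis l. Call an input *affected* if it involves one of those names. The fraction of affected inputs is ρ = 1 − Π(1 − s_l), and the assignment's cost is at most ρ. So it suffices to show, for each fixed ε > 0, that with probability 1 − o(1) no assignment with ρ ≥ ε is on the list.

**Step 1: wrong assignments agree with the target only at chance.** Write τ(x) for the true tuple of types of x, and τ′(x) for the tuple under another assignment. We claim that with probability 1 − o(1), for all τ′,

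(A.1)  n^(−k) Σ_x 1{τ′(x) ≠ τ(x)} [ 1{Θ(τ′(x)) = Θ(τ(x))} − 1/r ] ≤ o(1).

Split the sum into at most 2^k parts, according to which names of x are special. Fix one part, and let N_l be the number of true types available to it on axis l. By Chernoff's bound, with probability 1 − o(1) each such type is held by at most 2n/N_l names. Condition on true types with this property.

Maximize this part over all τ′, ignoring the constraint on the number of special names. With the other axes fixed, a best new type for a name can be chosen to depend only on its true type. Applying this to each axis in turn, the maximum is attained by maps from types to types. There are at most n^(ΣN_l) choices of such maps.

For fixed maps, the part is a weighted sum over cells of Θ. The weights total at most 1, and each is at most 2^k/ΠN_l. Draw an edge from each cell to its image, when the two differ. Every out-degree is at most one, so each component has at most one cycle (possibly of length two). Removing one edge from each cycle splits the edges into two forests.

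Along the edges of a forest, the events that the two ends carry equal labels are independent, each with probability 1/r. By Hoeffding's inequality, a forest contributes more than δ with probability at most exp(−2^(1−k) δ² ΠN_l). Since k ≥ 2 and every N_l ≥ log³ n for large n, we have ΠN_l / (ΣN_l · log n) → ∞. A union bound proves (A.1).

**Step 2: the chance that one wrong assignment survives.** Fix a target satisfying (A.1). An assignment with ρ ≥ ε agrees with it on at most a fraction 1/r + o(1) of the affected inputs. On the event in (2.3), at least (ρ − o(1))m examples are affected. Given which examples are affected, their inputs are independent and uniform over the affected inputs. So the probability that the event in (2.3) occurs and the assignment reproduces the labels is at most

(A.2)  (1/r + o(1))^((ρ − o(1))m) = n^(−n(cρ − o(1))).

**Step 3: counting assignments.** Put x_l = min(s_l, σ_l). At most x_l·n of the changed names on axis l receive special types. The choice of which names those are, and of the ordinary types, contributes a factor exp(O(n log log n)). So for given sets of changed names there are at most n^(n(Σa_l x_l + o(1))) assignments.

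By (4.1) there is a 0 < θ < 1 such that

Σ a_l x_l ≤ (1 − θ) c [ 1 − Π(1 − x_l) ]

at every corner of the box Π[0, σ_l]. Both sides are affine in each coordinate, so this holds throughout the box. The right side is at most (1 − θ)cρ.

Multiply the count by (A.2), and sum over the at most 2^(kn) choices of changed names. The total is at most n^(−n(θcε − o(1))), which tends to 0. QED.

## APPENDIX B. PROOF OF THE UPPER BOUND IN THEOREM (5)

All o(1) terms in this appendix are uniform in f.

**Step 1: the algorithm.** Put W = m′/log² n, so that W = n^(β+o(1)). A *partial table* gives each row and each column a rank in [n], with repeats allowed. It also gives a label to every pair of ranks whose product is at most W. At the entry (i, j) it displays the label of the corresponding pair of ranks, or a blank if their product exceeds W.

Fix an integer K. Let H consist of all hypotheses obtained from K partial tables by applying a function from (Y ∪ {blank})^K to Y, entry by entry. At most W(1 + log n) pairs of ranks carry labels, so

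log |H| ≤ K [ 2n log n + W(1 + log n) log r ] + (r + 1)^K log r = o(m′).

Let B minimize training error over H. By (2.1), its expected cost is within o(1) of the least cost in H.

Let U and V be independent uniform permutations of [n], and put F(i, j) = f(U_i, V_j). Since H is closed under renaming, the least cost in H is the same for F as for f. It therefore suffices to construct a random h in H whose expected cost on F is at most

(B.1)  C\*(f, m) + (1 − 1/r) φ(c, β) + 4√(r/K) + o(1).

The theorem then follows because K is arbitrary.

**Step 2: making rows and columns nearly independent.** We use the pinning argument of [Montanari 2008, Raghavendra and Tan 2012]. Draw a training set of size m from F. Let T_q consist of that training set, q independent uniform rows i, and their true names U_i.

Write I(· ; · | ·) for conditional mutual information, and "avg" for the average over entries (i, j). By the chain rule,

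Σ_{q=0}^{ℓ−1} avg I(U_i ; V_j | T_q) ≤ log n.

Take ℓ = ⌈log² n⌉. Some q < ℓ has a summand at most 1/log n. Set T = T_q.

Let P_i and Q_j be the laws of U_i and V_j given T. By Pinsker's inequality,

(B.2)  avg E[ total variation distance between the law of (U_i, V_j) given T and P_i × Q_j ] = o(1).

Define the distribution p_ij = Σ_{u,v} P_i(u) Q_j(v) f(u, v) over Y. Since C\* is a Bayes cost and T includes the training set, (B.2) gives

C\*(f, m) ≥ 1 − avg E max_y p_ij(y) − o(1).

Likewise, any single-valued h constructed from f, T and independent randomness has expected cost 1 − avg E p_ij(h(i, j)) + o(1). So its expected cost exceeds C\*(f, m) by at most

(B.3)  avg E [ max_y p_ij(y) − p_ij(h(i, j)) ] + o(1).

**Step 3: limiting what T says about the names.** Define

a_i = log_n(1 + nP_i(U_i)),  b_j = log_n(1 + nQ_j(V_j)).

Fix a set I of rows and a set J of columns. Let e(I, J) count the examples lying in a row of I or a column of J.

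Condition on the training inputs, the q chosen rows, U outside I, V outside J, and the labels of the examples not counted by e(I, J). The restrictions of U to I and of V to J are then independent uniform bijections onto the unused names. Moreover T has at most r^(e(I,J)) n^ℓ possible values.

For any one of those values, treat the associated P_i as fixed distributions. Bounding a sum over bijections by a sum over all maps,

E Π_{i∈I} (1 + nP_i(U_i)) ≤ (2n)^|I| / |I|! ≤ exp(2n).

The same holds for columns. The product at the actual value of T is at most the sum of the products over all possible values. Hence

E [ n^(Σ_I a_i + Σ_J b_j) · r^(−e(I,J)) ] ≤ n^ℓ exp(4n).

By Markov's inequality and a union bound over the 4^n pairs (I, J), with probability 1 − o(1) the quantity in brackets is at most n^ℓ exp(6n) for all of them. Take logarithms and apply (2.3). With probability 1 − o(1), for all I and J, of sizes sn and tn,

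(1/n) [ Σ_I a_i + Σ_J b_j ] ≤ c(s + t − st) + o(1).

Truncating a_i and b_j at 1 changes them by o(1). Apply lemma (2) with c + ε and β − ε, and then let ε decrease to 0. Since φ is continuous and W/log n = n^(β+o(1)),

(B.4)  avg P( n^(a_i + b_j) > W/log n ) ≤ φ(c, β) + o(1).

**Step 4: sampling a partial table.** We use the shared-exponential sampling scheme of [Li and El Gamal 2018]. Condition on T. Give each true row name u an independent Exp(1) variable ξ_u, and rank the names in increasing order of ξ_u. For each row i, let u_i minimize ξ_u/P_i(u). Then u_i has law P_i.

Given u_i = u, the minimum Z is Exp(1), and ξ_u = Z·P_i(u). By memorylessness, every other ξ_{u′} equals Z·P_i(u′) plus an independent Exp(1) variable. So it falls below ξ_u with probability at most P_i(u). Therefore

(B.5)  E[ rank of u_i | u_i = u ] ≤ 1 + nP_i(u).

Construct v_j from Q_j in the same way, independently. Give row i the rank of u_i, and column j the rank of v_j. For each pair (u, v) whose ranks have product at most W, draw a label from f(u, v). This defines a random partial table.

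Given T, let g_ij(y) be the probability that it displays y at (i, j). Let w_ij = 1 − Σ_y g_ij(y) be the probability of a blank. Since (u_i, v_j) has law P_i × Q_j, we have g_ij(y) ≤ p_ij(y) for every y.

Suppose (u_i, v_j) = (u, v), with (1 + nP_i(u))(1 + nQ_j(v)) ≤ W/log n. By (B.5) and Markov's inequality, the conditional probability of a blank is at most 1/log n. Combining this with (B.2) and (B.4),

(B.6)  avg E(w_ij) ≤ φ(c, β) + o(1).

**Step 5: filling in the blanks.** Draw K such tables, independently given T. Let ĝ_ij and ŵ_ij be the empirical frequencies of the labels and of the blank at (i, j). Then E‖ĝ_ij − g_ij‖₁ ≤ √(r/K), and E(ŵ_ij) = E(w_ij).

Write p_ij = g_ij + w_ij z_ij, where z_ij is a distribution over Y. Put p̂_ij = ĝ_ij + ŵ_ij z_ij. Then ‖p̂_ij − p_ij‖₁ ≤ 2‖ĝ_ij − g_ij‖₁. So replacing p by p̂ changes (B.3) by at most 4√(r/K).

Group the entries by their value of ĝ, which also determines ŵ. In each group let z̄ be the average of the z_ij, and have h guess a label maximizing ĝ + ŵz̄. Then h is a function of the K displayed symbols, so it lies in H.

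Within a group, the average of p̂_ij(h(i, j)) is max_y (ĝ + ŵz̄)(y). Also

max_y p̂_ij(y) ≤ max_y (ĝ + ŵz̄)(y) + ŵ · max_y (z_ij − z̄)(y).

The function z ↦ max_y (z − z̄)(y) is convex, and equals 1 − z̄(y) at the point mass on y. So its average over the group is at most

Σ_y z̄(y)(1 − z̄(y)) ≤ 1 − 1/r.

It follows that (B.3) is at most (1 − 1/r)·avg E(w_ij) + 4√(r/K) + o(1). By (B.6) this gives (B.1). QED.
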